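# A Short Proof of the Alizadeh–Haeberly–Overton Nonsingularity Theorem for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alizadeh, Haeberly and Overton proved that the Jacobian of the $XZ+ZX$ method for semidefinite programming is nonsingular at a solution satisfying strict complementarity and primal and dual nondegeneracy. A short proof is given which examines the transpose of the Jacobian. A null vector of the transpose is determined by one symmetric matrix, and a single trace computation reduces the theorem to its three hypotheses. Once these are written without coordinates, no change of basis, block elimination or case distinction is needed. The corresponding theorem for the Q method, which also assumes that the positive eigenvalues of the primal and dual solutions are simple, follows as a consequence.

## 1 Introduction

Write $\mathcal S^n$ for the real symmetric matrices of order $n$, with inner product $K\bullet L=\mathbf{tr}\,KL$. Given $A_1,\dots,A_m\in\mathcal S^n$, define a linear map and its adjoint by

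$$\mathcal A X=(A_1\bullet X,\dots,A_m\bullet X)^T,\qquad \mathcal A^*y=\sum_{k=1}^m y_kA_k .$$

For $b\in\mathbb R^m$ and $C\in\mathcal S^n$, the semidefinite program (SDP) and its dual are

$$\min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\qquad \max\{b^Ty:\ \mathcal A^*y+Z=C,\ Z\succeq0\}. \tag{1}$$

By a *solution* we mean a primal and dual feasible triple $(X,y,Z)$ with

$$XZ=ZX=0. \tag{2}$$

When both programs are strictly feasible, as assumed in [AHO96], these are exactly the optimal triples. We make no other use of strict feasibility.

The main theorem of [AHO96] states that the Jacobian $\mathbf J$ of the $XZ+ZX$ method is nonsingular at a strictly complementary, primal and dual nondegenerate solution. The original proof diagonalizes two symmetric Kronecker products, extracts a nonsingular submatrix from the constraints, and performs Gauss elimination on a $5\times5$ block matrix. The converse is due to Haeberly [Hae98]. There are extensions to Jordan algebras [Fay97] and to nonlinear SDP [YY12], and a counterpart for nonsmooth systems [CS08].

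The shortest earlier argument known to us solves the linearized complementarity equation block by block in a common eigenbasis of $X$ and $Z$, and then uses the orthogonality of the primal and dual directions. This block description of the linearized equation underlies the sensitivity analysis of Freund and Jarre [FJ04]; see [FJV05, Lemma 1].

We work with $\mathbf J^T$, for which there is no equation to solve: a null vector is given explicitly by one matrix. The other ingredients are known. The orthogonality relation is standard in interior-point theory. The coordinate-free forms of nondegeneracy go back to [AHO97]; see also [LV14, Section 2]. The trace expansion we use is essentially the one behind the existence of the $XZ+ZX$ direction at positive definite iterates [SSK98, TTT98]. Our contribution is to observe that, after transposition, this expansion also settles the theorem at the solution, where $X$ and $Z$ are generally singular. We have not found this argument in the literature. The descriptions of [Fay97, FJ04, Hae98, SSK98, TTT98, YY12] rest on recollection, abstracts or secondary accounts, and no proof below depends on a cited result.

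Section 2 sets up the Newton system. Section 3 proves the theorem and compares the proof with the eigenbasis argument. Section 4 treats the Q method.

## 2 The Newton System

The $XZ+ZX$ method applies Newton's method to the function

$$G(X,y,Z)=\begin{bmatrix}\mathcal A^*y+Z-C\\ \mathcal AX-b\\ \tfrac12(XZ+ZX)-\mu I\end{bmatrix},$$

which maps $\mathcal S^n\times\mathbb R^m\times\mathcal S^n$ to itself. Its Jacobian does not depend on $\mu$. It involves the operators on $\mathcal S^n$ given by

$$\mathbf E\,K=\tfrac12(ZK+KZ),\qquad \mathbf F\,K=\tfrac12(XK+KX).$$

Both are self-adjoint, since for example $L\bullet\mathbf FK=\frac12\mathbf{tr}\,X(KL+LK)$ is symmetric in $K$ and $L$. The Jacobian and its transpose are therefore

$$\mathbf J=\begin{bmatrix}0&\mathcal A^*&\mathbf I\\ \mathcal A&0&0\\ \mathbf E&0&\mathbf F\end{bmatrix},\qquad
\mathbf J^T=\begin{bmatrix}0&\mathcal A^*&\mathbf E\\ \mathcal A&0&0\\ \mathbf I&0&\mathbf F\end{bmatrix}. \tag{3}$$

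In an orthonormal basis of $\mathcal S^n$, $\mathbf J$ is the square matrix in [AHO96, equation (20)].

## 3 The Jacobian at a Solution

We first recall the hypotheses as they appear in [AHO96]. At a solution, (2) allows us to write $X=Q\Lambda Q^T$ and $Z=Q\Omega Q^T$, with $Q$ orthogonal, $\Lambda=\mathbf{Diag}(\lambda_i)$, $\Omega=\mathbf{Diag}(\omega_i)$ and $\lambda_i\omega_i=0$. Let $r=\mathbf{rank}\,X$, and order the columns so that $Q=[Q_1\ Q_2]$, where the $r$ columns of $Q_1$ span the range of $X$.

**Definition 1.** The *strict complementarity*, *primal nondegeneracy* and *dual nondegeneracy* conditions are, respectively:

1. $\mathbf{rank}\,Z=n-r$;
2. the $m$ matrices $\begin{bmatrix}Q_1^TA_kQ_1&Q_1^TA_kQ_2\\ Q_2^TA_kQ_1&0\end{bmatrix}$ are linearly independent;
3. the $m$ matrices $Q_1^TA_kQ_1$ span $\mathcal S^r$.

Together these are equivalent to the following conditions, in which $v\in\mathbb R^m$ and $U\in\mathcal S^n$:

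$$X+Z\succ0, \tag{4}$$

$$X(\mathcal A^*v)=0\ \Longrightarrow\ v=0, \tag{5}$$

$$\mathcal AU=0,\quad UZ=0\ \Longrightarrow\ U=0. \tag{6}$$

Indeed, condition 1 says that every $\lambda_i+\omega_i$ is positive, which is (4). In condition 2, the combination with coefficients $v_k$ vanishes exactly when $Q_1^T(\mathcal A^*v)=0$, that is, when $X(\mathcal A^*v)=0$. This gives (5). Finally, under condition 1 the columns of $Q_1$ span the null space of $Z$, so the symmetric solutions of $UZ=0$ are the matrices $U=Q_1WQ_1^T$ with $W\in\mathcal S^r$. Since $A_k\bullet U=(Q_1^TA_kQ_1)\bullet W$, condition (6) says that only $W=0$ is orthogonal to all the matrices in condition 3.

**Theorem 1** ([AHO96, Theorem 1]). *At any solution $(X,y,Z)$ satisfying strict complementarity and primal and dual nondegeneracy, $\mathbf J$ is nonsingular.*

**Proof:** Take a null vector of $\mathbf J^T$, write it as $(U,v,-2T)$, and put $V=\mathcal A^*v$. By (3),

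$$U=XT+TX,\qquad V=ZT+TZ,\qquad \mathcal AU=0. \tag{7}$$

Using $XZ=ZX=0$, we obtain, in the Frobenius norm,

$$0=v^T\mathcal AU=\mathbf{tr}\,(XT+TX)(ZT+TZ)=2\,\mathbf{tr}\,XTZT=2\,\|X^{1/2}TZ^{1/2}\|^2. \tag{8}$$

Thus $XTZ=0$. By (7), both $UZ$ and $XV$ equal $XTZ$, so (6) gives $U=0$ and (5) gives $v=0$. Then $0=T\bullet(U+V)=2\,\mathbf{tr}\,T(X+Z)T$, and (4) gives $T=0$. $\square$

**Corollary 1** ([AHO96, Corollary 1]). *Under the hypotheses of Theorem 1, Newton's method for $G=0$, with $\mu=0$ and unit steps, converges Q-quadratically to $(X,y,Z)$ from every sufficiently close starting point.*

**Proof:** Let $w=(X,y,Z)$, and let $w_0=(X_0,y_0,Z_0)$ have Newton successor $w_1$. Put $K=X_0-X$ and $L=Z_0-Z$. Since $G$ is quadratic and $G(w)=0$,

$$\mathbf J(w_0)(w_1-w)=\bigl(0,\ 0,\ \tfrac12(KL+LK)\bigr).$$

By Theorem 1 and continuity, $\mathbf J(w_0)^{-1}$ exists and is bounded for $w_0$ near $w$. Hence $\|w_1-w\|=O(\|w_0-w\|^2)$. $\square$

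For comparison, here is the eigenbasis argument mentioned in Section 1. A null vector $(\Delta X,\Delta y,\Delta Z)$ of $\mathbf J$ satisfies $\Delta X\bullet\Delta Z=0$. After a change to the basis $Q$, it also satisfies

$$(\omega_i+\omega_j)\Delta X_{ij}+(\lambda_i+\lambda_j)\Delta Z_{ij}=0\quad\text{for all } i,j.$$

One separates three ranges of indices, finding $\Delta Z_{ij}=0$ for $i,j\le r$, $\Delta X_{ij}=0$ for $i,j>r$, and $\Delta Z_{ij}=-(\omega_j/\lambda_i)\Delta X_{ij}$ for $i\le r<j$. Substitution into the orthogonality relation gives $\sum_{i\le r<j}(\omega_j/\lambda_i)\Delta X_{ij}^2=0$. The mixed entries therefore vanish, and conditions 2 and 3, read as in (5) and (6), finish the proof.

Our proof keeps the orthogonality relation and the appeal to nondegeneracy. It replaces the change of basis, the three cases and the division by eigenvalues with the one line (8), at the cost of a final sentence showing $T=0$. The reason is visible in (3). In $\mathbf J$, the blocks $\mathbf E$ and $\mathbf F$ lie in one row and impose an implicit relation between two unknown matrices. In $\mathbf J^T$ they lie in one column and express both matrices in terms of $T$. Eigenvectors occur only in restating Definition 1, which is phrased in terms of them.

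Each of (4), (5) and (6) eliminates one component of the null vector, and each is necessary. This recovers the converse in [Hae98]:

- If (4) fails, choose $q\neq0$ with $Xq=Zq=0$. Then $(0,0,qq^T)$ is a null vector of $\mathbf J^T$.
- If $v\ne0$ violates (5), then $(0,v,-\mathcal A^*v)$ is a null vector of $\mathbf J$.
- If $U\ne0$ violates (6), then $(U,0,0)$ is a null vector of $\mathbf J$.

## 4 The Q Method

The Q method of [AHO96] takes as its variables $y$, the diagonal matrices $\Lambda$ and $\Omega$, and the orthogonal matrix $Q$. Its Jacobian $\mathbf J_Q$ acts on quadruples $(\Delta\Lambda,\Delta y,\Delta\Omega,S)$, where $\Delta\Lambda$ and $\Delta\Omega$ are diagonal and $S$ is skew-symmetric. Associate with such a quadruple the symmetric matrices

$$\Delta X=Q(\Delta\Lambda+S\Lambda-\Lambda S)Q^T,\qquad \Delta Z=Q(\Delta\Omega+S\Omega-\Omega S)Q^T. \tag{9}$$

By [AHO96, equations (51)–(53)], the null vectors of $\mathbf J_Q$ are the solutions of the square system

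$$\mathcal A^*\Delta y+\Delta Z=0,\qquad \mathcal A\,\Delta X=0,\qquad \Lambda\,\Delta\Omega+\Omega\,\Delta\Lambda=0. \tag{10}$$

The following result is proved in [AHO96] by a second block elimination. It can instead be deduced from Theorem 1.

**Theorem 2** ([AHO96, Theorem 4]). *Suppose that the hypotheses of Theorem 1 hold, and that the positive eigenvalues of $X$ and those of $Z$ are simple. Then $\mathbf J_Q$ is nonsingular at the solution.*

**Proof:** Consider a solution of (10). Since $\Lambda\Omega=0$ and the two terms $\pm\Lambda S\Omega$ cancel, (9) gives

$$X\,\Delta Z+\Delta X\,Z=Q(\Lambda\,\Delta\Omega+\Delta\Lambda\,\Omega)Q^T=0.$$

Taking the symmetric part shows that $(\Delta X,\Delta y,\Delta Z)$ is a null vector of $\mathbf J$, so it is zero by Theorem 1. The diagonal entries of the matrices in parentheses in (9) now give $\Delta\Lambda=\Delta\Omega=0$. Their off-diagonal entries give

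$$(\lambda_j-\lambda_i)S_{ij}=(\omega_j-\omega_i)S_{ij}=0.$$

By strict complementarity and the assumption on the eigenvalues, the $n$ pairs $(\lambda_i,\omega_i)$ are distinct. Hence $S=0$. $\square$
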